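# ON THE OPTIMAL RANK OF VISCOSITY SUBGRADIENTS AND NORMALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rank needed by viscosity subgradients of Lipschitz functions. Let $\beta$ be any bornology on a Banach space with a Lipschitz $\beta$-differentiable bump function, for instance a space with a $\beta$-smooth renorm. We prove that every viscosity $\beta$-subgradient of a function with Lipschitz modulus $l$ has rank $l$. Borwein, Mordukhovich and Shao obtained every rank greater than $l$ for the Fréchet bornology and expected this to fail for weaker ones. Three constructions limit further improvement. If the dual sphere contains a $\beta$-null sequence, even the zero subgradient may need the full rank $l$. In Hilbert space, the lower semicontinuous summand in the enhanced fuzzy sum rule may need a rank greater than $l$. For the Gâteaux bornology, nonzero normals have a least rank in the above spaces of density less than the bounding number $\mathfrak b$, but need not have one in $c_0(\mathfrak b)$.

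*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 46B20, 46B26, 46G05.

*Key words and phrases.* Viscosity subdifferentials, controlled rank, bornologies, smooth approximation, fuzzy sum rule, bounding number.

## 1. INTRODUCTION

A viscosity subgradient is the derivative of a smooth function touching a given function from below [5, 6]. If smoothness refers to a bornology $\beta$ weaker than the Fréchet one, the norm of this derivative says little about the steepness of the touching function. Borwein and Ioffe [2] therefore kept track of its Lipschitz modulus, called the *rank*. Using ranks, Borwein, Mordukhovich and Shao [3] found an extremal principle and an enhanced fuzzy sum rule equivalent to a version of the smooth variational principle of Borwein and Preiss [4].

How large must the rank be? Suppose that $\varphi$ has Lipschitz modulus $l$ around $\bar x$. By [3, Proposition 3.5], each Fréchet viscosity subgradient of $\varphi$ has every rank $\lambda>l$. The proof depends on norm continuity of derivatives, and [3, Remark 3.8] expresses the expectation that the result fails for weaker bornologies. We know of no later resolution of this question. The restriction $\lambda>l$ also appears in the sum rule and in the representation of approximate subgradients [3, Theorems 3.1 and 4.3].

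We show that the proposition holds for every bornology, and even at the endpoint:
$$\partial_\beta^{\,l}\varphi(\bar x)=\partial_\beta\varphi(\bar x).\tag{1.1}$$
The space is assumed to have a Lipschitz $\beta$-differentiable bump function, and ranks may be measured in any equivalent norm. Thus control of the rank at the Lipschitz modulus discards no subgradient, and normals of rank $\lambda$ are exactly the viscosity subgradients of $\lambda$ times the distance function.

We then show where improvement stops. Unless $\beta$-null sequences in the dual are norm null, a subgradient of any norm up to $l$ may require rank $l$. In the sum rule, rank $l$ is available for the Lipschitz summand but not always for the other one. Finally, the infimum of the ranks of a Gâteaux normal need not be attained, and the Gâteaux viscosity subdifferential of a Lipschitz function need not be norm closed. Among the spaces considered, the least density at which either phenomenon occurs is the bounding number $\mathfrak b$.

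The main difficulty in (1.1) is to smooth a convex function without increasing its Lipschitz modulus. The usual approximation methods rely on rotundity of a dual norm [6] or on suitable embeddings into $c_0(\Gamma)$; see Hájek and Johanis [10]. Neither is assumed here, and a smooth space need not have any rotund dual norm [14]. We start from the fragmentability of the dual ball, due to Ribarska [13], Fosgerau [9] and, for general bornologies, Kortezov [12]. From Haydon's smooth functions [11] we borrow the idea of making a supremum locally finite by rewarding gaps. We smooth the supremum by an implicit equation, as in Kuiper's norm on $c_0$ (see [6]). The gaps are themselves nonsmooth, and a fixed point argument smooths all of them simultaneously. A separate construction then removes the remaining loss in the modulus.

Section 2 contains the definitions and the smoothing theorem. Section 3 proves (1.1) and its consequences. Section 4 gives the lower bounds and examples.

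Throughout, $X$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $B_r(x)=x+rB$. We write $\|V\|=\sup_{v\in V}\|v\|$ and $t_+=\max\{t,0\}$. We fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ with
$$\chi=0\ \text{ on }(-\infty,1],\qquad \chi=1\ \text{ on }[3,\infty),\qquad 0\le\chi'\le1 .$$

## 2. RANKS AND SMOOTHING OF CONVEX FUNCTIONS

A *bornology* $\beta$ is an upward directed family of bounded symmetric sets that covers $X$ and is stable under positive multiples. Bounded sets give the Fréchet bornology, and finite sets give the Gâteaux bornology. We write $X^*_\beta$ for $X^*$ with uniform convergence on members of $\beta$. Put
$$\Delta_tF(x;v):=t^{-1}\big(F(x+tv)-F(x)\big).$$
A function $F$ is *$\beta$-differentiable* at $x$, with derivative $\nabla F(x)\in X^*$, if $\Delta_tF(x;v)\to\langle\nabla F(x),v\rangle$ as $t\to0$, uniformly on each $V\in\beta$. It is *$\beta$-smooth* on an open set if this holds throughout the set and $\nabla F$ is continuous into $X^*_\beta$. The following notions are those of [3].

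**2.1. Definition.** Let $\lambda>0$. A *test function of rank $\lambda$* at $x$ is a function that is $\beta$-smooth and Lipschitz with modulus $\lambda$ near $x$.

(i) If $\varphi(x)$ is finite, $\partial^\lambda_\beta\varphi(x)$ consists of the derivatives $\nabla g(x)$ of those test functions of rank $\lambda$ for which $\varphi-g$ has a local minimum at $x$.

(ii) If $x\in\Omega\subset X$, then $N^\lambda_\beta(x;\Omega)$ consists of the derivatives $\nabla g(x)$ of those test functions of rank $\lambda$ for which $g\le g(x)=0$ on $\Omega$ near $x$.

The unions over $\lambda>0$ are denoted by $\partial_\beta\varphi(x)$ and $N_\beta(x;\Omega)$.

Our standing hypothesis is the following.

$(H_\beta)$ *There is a nonzero Lipschitz $\beta$-differentiable function on $X$ with bounded support.*

It holds in the $\beta$-smooth spaces of [3], that is, whenever some equivalent norm is $\beta$-differentiable off the origin. The norm used to measure ranks need not be differentiable.

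Let $\mathcal L$ be the family of nonempty compact subsets of $(B^*,w^*)\times\mathbb R$. For $L\in\mathcal L$ and $V\in\beta$, set
$$\sigma_L(x):=\max_{(p,c)\in L}\big(\langle p,x\rangle+c\big),$$
$$\operatorname{diam}_VL:=\sup\{\langle p-p',v\rangle\mid (p,c),(p',c')\in L,\ v\in V\}.$$
The next lemma is a form of the fragmentability theorems in [9, 12, 13]. We prove the version that we need.

**2.2. Lemma.** *Assume $(H_\beta)$. There is a set of nodes, each node $s$ having a set $L_s\in\mathcal L$, a well-ordered family of successor nodes $s_\xi$, and sets $R_{s,\xi}\in\mathcal L$, such that:*

(a) *each $L\in\mathcal L$ equals $L_s$ for some node $s=[L]$;*

(b) *$L_{s_\xi}\subset L_s$, and $L_{s_\zeta}\subset R_{s,\xi}$ whenever $\xi<\zeta$;*

(c) *for every node $s$ and every $x\in X$ there is $\xi$ with*
$$\sigma_{L_s}(x)=\sigma_{L_{s_\xi}}(x)>\sigma_{R_{s,\xi}}(x);$$

(d) *along every infinite chain of successive nodes, $\operatorname{diam}_VL_s\to0$ for each $V\in\beta$.*

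**Proof.** By translating and rescaling the bump and composing with a scalar function, we obtain a Lipschitz $\beta$-differentiable $b:X\to[0,1]$ that vanishes near $0$ and equals $1$ when $\|x\|\ge1$. The sum $W_0(x):=\sum_{j\ge1}b(x/j)$ has finitely many nonzero terms on each bounded set, and $W_0\ge\|\cdot\|-1$.

Nodes will be finite sequences consisting of a member of $\mathcal L$ followed by ordinals. Each node $s$ also carries a function $W_s\ge W_0$. The nodes of depth $0$ are the one-term sequences $[L]$, carrying $L$ and $W_0$.

Let $s$ have depth $n$. Define decreasing compact sets $L^\xi$, starting with $L^0=L_s$, taking intersections at limit ordinals, and stopping at the empty set. If $L^\xi\ne\emptyset$, let
$$m_\xi:=\inf\{W_s(x)-\langle p,x\rangle\mid x\in X,\ (p,c)\in L^\xi\}\ge-1 .$$
Choose $x_\xi$ for which the relatively open set
$$U_\xi:=\{(p,c)\in L^\xi\mid W_s(x_\xi)-\langle p,x_\xi\rangle<m_\xi+4^{-n}\}$$
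is nonempty, and put $L^{\xi+1}:=L^\xi\setminus U_\xi$. Let $s_\xi$ be $s$ followed by $\xi$, and define
$$L_{s_\xi}:=\operatorname{cl}U_\xi,\qquad R_{s,\xi}:=L^{\xi+1}\cup\{(p,c-1)\mid(p,c)\in L_s\},$$
$$W_{s_\xi}(x):=W_s(x)+3\cdot4^{-n}b\big(2^n(x-x_\xi)\big).$$

Properties (a) and (b) are immediate. For (c), consider the compact set of pairs at which $\sigma_{L_s}(x)$ is attained. By compactness, the first set of the chain that misses it has a successor index $\xi+1$. This $\xi$ satisfies (c).

For (d), index an infinite chain by depth, and write $L_n,W_n,x_n$ for its sets, functions and selected points. By construction,
$$\langle p,h\rangle\le W_n(x_n+h)-W_n(x_n)+4^{-n}\qquad\big((p,c)\in L_{n+1},\ h\in X\big).\tag{2.1}$$
Take $(p,c)\in L_{n+2}$ and $h=x_{n+1}-x_n$. Adding (2.1) for $(n,h)$ and for $(n+1,-h)$ gives $3b(2^nh)\le2$. Hence $\|h\|<2^{-n}$, and $x_n$ converges to some $z$.

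The increments $W_{n+1}-W_n$ have summable suprema and summable Lipschitz moduli. Thus $W_n$ converges uniformly to a $\beta$-differentiable function $W$ that is Lipschitz on bounded sets. Applying (2.1) with $h=\pm tv$, we get
$$\limsup_{n\to\infty}\operatorname{diam}_VL_n\le\sup_{v\in V}\frac{W(z+tv)+W(z-tv)-2W(z)}{t}\qquad(t>0).$$
The right side tends to zero with $t$. $\square$

We shall use two local quantities associated with a Lipschitz function $F$. The first is the Clarke derivative $F^\circ(x;h):=\limsup_{y\to x,\,t\downarrow0}\Delta_tF(y;h)$. The second is
$$\omega_V(F;x):=\lim_{\delta\downarrow0}\ \sup\big|\Delta_tF(y;v)-\Delta_{t'}F(y';v)\big|,$$
where the supremum is over $v\in V$, $y,y'\in B_\delta(x)$ and $0<|t|,|t'|<\delta$. The first quantity is sublinear in $F$, and the second is a seminorm. Neither changes if we add a function whose Lipschitz modulus on $B_\delta(x)$ tends to zero with $\delta$.

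If $\omega_V(F;x)=0$ for all $x\in X$ and $V\in\beta$, then $F$ is $\beta$-smooth. Indeed, $\lim_{y\to x,\,t\to0}\Delta_tF(y;v)$ then exists uniformly on each $V$. It is bounded and homogeneous in $v$, and it is additive because
$$\Delta_tF(y;v+w)=\Delta_tF(y+tv;w)+\Delta_tF(y;v).$$
Letting $t,t'\to0$ inside the supremum shows that $\nabla F$ is continuous into $X^*_\beta$.

**2.3. Theorem.** *Assume $(H_\beta)$, and let $L\in\mathcal L$ and $0<\eta\le1/3$. There is a $\beta$-smooth function $F$ on $X$, Lipschitz with modulus $1+3\eta$, such that $\sigma_L\le F\le\sigma_L+\eta$ and*
$$\langle\nabla F(x),h\rangle\le\sigma_L(x+h)-\sigma_L(x)+\eta+3\eta\|h\|\qquad(x,h\in X).\tag{2.2}$$

**Proof.** *Step 1: admissible approximations.* Let $\mathcal F(L,\eta)$ consist of the Lipschitz functions $F$ with $\sigma_L\le F\le\sigma_L+\eta$ and
$$F^\circ(x;h)\le\sigma_L(x+h)-\sigma_L(x)+\eta+3\eta\|h\|\qquad(x,h\in X).\tag{2.3}$$
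This class contains the convex function $\sigma_L$. Replacing $h$ by $th$, dividing by $t$ and letting $t\to\infty$ gives
$$F^\circ(x;h)\le\max_{(p,c)\in L}\langle p,h\rangle+3\eta\|h\|.$$
Consequently every member has modulus $1+3\eta\le2$ and satisfies
$$\omega_V(F;x)\le\operatorname{diam}_VL+6\eta\|V\|.\tag{2.4}$$
The right side of (2.3) is continuous in $x$, so (2.3) is equivalent to its integrated form along segments in direction $h$. Therefore $\mathcal F(L,\eta)$ is closed under uniform limits.

*Step 2: combining approximations.* Fix a node $s$ and $0<\eta\le1/3$. Write $L=L_s$, $P_\xi=L_{s_\xi}$ and $R_\xi=R_{s,\xi}$. For $k\ge1$ put $\tau_k:=2^{-k}\eta/6$, so that $\tau_k\le\eta/12$. Given any functions
$$A_{\xi k}\in\mathcal F(P_\xi,\tau_k),\qquad D_{\xi k}\in\mathcal F(R_\xi,\tau_k),$$
define
$$u_{\xi k}:=A_{\xi k}-\tau_k+3\tau_k\,\chi\big(2^k(A_{\xi k}-D_{\xi k})\big).\tag{2.5}$$
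Since $3\tau_k2^k=\eta/2$, all these functions have modulus $3$. Also $u_{\xi k}\le\sigma_L+3\tau_k$.

If $u_{\xi k}(x)>\sigma_L(x)$, the last term in (2.5) is positive, and so
$$\sigma_{P_\xi}(x)>\sigma_L(x)-3\tau_k,\qquad \sigma_{P_\xi}(x)-\sigma_{R_\xi}(x)>2^{-k}-\tau_k\ge3\tau_k.\tag{2.6}$$
For fixed $k$, at most one $\xi$ satisfies (2.6). Indeed, if $\xi$ does and $\zeta>\xi$, then Lemma 2.2(b) gives $\sigma_{P_\zeta}(x)\le\sigma_{R_\xi}(x)<\sigma_L(x)-3\tau_k$. Since $\tau_k\to0$, it follows that
$$\{(\xi,k)\mid u_{\xi k}(x)>t\}\ \text{ is finite whenever }t>\sigma_L(x).\tag{2.7}$$
On the other hand, for the index $\xi$ in Lemma 2.2(c) and all large $k$, the value of $\chi$ in (2.5) is $1$. Then $u_{\xi k}(x)\ge\sigma_L(x)+2\tau_k$.

Hence the equation
$$\sum_{\xi,k}\tau_k^{-2}\big(u_{\xi k}(x)-t\big)_+^2=1\tag{2.8}$$
has a unique solution $t=F(x)$, and $\sigma_L(x)<F(x)\le\sigma_L(x)+\eta/4$. By monotonicity, changing all the numbers $u_{\xi k}(x)$ by at most $\delta$ changes the solution by at most $\delta$. In particular, $F$ is Lipschitz.

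Fix $x$, and let $J$ be the set of indices $i=(\xi,k)$ with $u_i(x)>(F(x)+\sigma_L(x))/2$. It is finite by (2.7). Since all the functions involved have modulus $3$, only these indices contribute to (2.8) near $x$. By the finite-dimensional implicit function theorem, $F$ is locally a $C^1$ function of $(u_i)_{i\in J}$. Its partial derivatives $w_i$ at the point in question are nonnegative and sum to $1$. Thus, for some $\alpha_i\in[0,\eta/2]$, the modulus of
$$F-\sum_{i\in J}w_i\big(A_i+\alpha_i(A_i-D_i)\big)\tag{2.9}$$
on $B_\delta(x)$ tends to zero with $\delta$. Using (2.3) for $A_i$, the inclusion $P_\xi\subset L$, and the first inequality in (2.6), we obtain
$$F^\circ(x;h)\le\max_{i\in J}A_i^\circ(x;h)+2\eta\|h\|\le\sigma_L(x+h)-\sigma_L(x)+\frac\eta3+\frac{9\eta}4\|h\|.$$
So $F\in\mathcal F(L,\eta)$.

*Step 3: a fixed point.* Consider all families $(F_{s,\eta})$, indexed by the nodes $s$ and the numbers $\eta\in(0,1/3]$, with $F_{s,\eta}\in\mathcal F(L_s,\eta)$. By Step 1 they form a nonempty complete metric space under
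$$d(F,F'):=\sup_{s,\eta}\ \eta^{-1}\sup_X|F_{s,\eta}-F'_{s,\eta}|\le1 .$$
Map this space into itself by performing Step 2 at each $(s,\eta)$ with
$$A_{\xi k}=F_{s_\xi,\tau_k},\qquad D_{\xi k}=F_{[R_{s,\xi}],\tau_k}.$$
For two families at distance $d$, the functions (2.5) differ by at most $(1+\eta)\tau_kd\le\eta d/9$. The same holds for the solutions of (2.8). The map is therefore a contraction. From now on, $(F_{s,\eta})$ denotes its fixed point.

*Step 4: smoothness.* Fix $V\in\beta$ and put
$$M:=\sup_{s,\eta,x}\omega_V(F_{s,\eta};x)\le4\|V\|.$$
By (2.9), for every $s,\eta,x$ there are a successor $s'$ of $s$ and a number $\eta'\le\eta/12$ with
$$\omega_V(F_{s,\eta};x)\le\omega_V(F_{s',\eta'};x)+\eta M.$$
Iterate this inequality at the same point $x$. The successive values of $\eta$ sum to less than $1/2$. Along the resulting chain, the first term on the right tends to zero by (2.4) and Lemma 2.2(d). Hence $M\le M/2$, so $M=0$.

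Every $F_{s,\eta}$ is thus $\beta$-smooth, and $F_{[L],\eta}$ has the required properties. $\square$

## 3. MAIN RESULTS

We prove (1.1) together with two descriptions of viscosity subgradients that require no smoothness away from the reference point. Both are used in Section 4.

**3.1. Theorem.** *Assume $(H_\beta)$. Let $\varphi$ be Lipschitz with modulus $l>0$ around $\bar x$, and let $x^*\in X^*$. The following are equivalent:*

(i) *$x^*\in\partial_\beta\varphi(\bar x)$.*

(ii) *There are $\rho,C>0$ and seminorms $|\cdot|_r\le C\|\cdot\|$, $0<r\le\rho$, tending to zero uniformly on each $V\in\beta$ as $r\downarrow0$, such that*
$$\varphi(\bar x+h)\ge\varphi(\bar x)+\langle x^*,h\rangle-|h|_{\|h\|}\qquad(0<\|h\|\le\rho).$$

(iii) *There is a continuous concave function on $X$ that minorizes $\varphi$ near $\bar x$, agrees with it at $\bar x$, and is $\beta$-differentiable at $\bar x$ with derivative $x^*$.*

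(iv) *$x^*\in\partial^{\,l}_\beta\varphi(\bar x)$.*

*If $\varphi$ has modulus $l$ on all of $X$, the test function $g$ in (iv) can be chosen $\beta$-smooth with modulus $l$ on $X$, with $g\le\varphi$ on $X$ and $g(\bar x)=\varphi(\bar x)$.*

**Proof.** We may assume that $l=1$, $\bar x=0$ and $\varphi(0)=0$. Extending $\varphi$ from a ball if necessary, we also assume that it has modulus $1$ on $X$. The implication (iv)$\Rightarrow$(i) is trivial.

For (i)$\Rightarrow$(ii), take a test function $g$ for $x^*$, put
$$|h|_r:=\sup_{\|y\|\le r}|\langle\nabla g(y)-x^*,h\rangle|,$$
and apply the mean value theorem.

For (ii)$\Rightarrow$(iii), consider the continuous convex function
$$G_0(h):=\sup_{0<r\le\rho}\big(|h|_r-r^2\big)+\|h\|^2 .$$
It is nonnegative, vanishes at $0$, and satisfies $G_0(h)\ge|h|_{\|h\|}$ for $0<\|h\|\le\rho$. Given $V\in\beta$ and $\varepsilon>0$, choose $\delta$ so that $|v|_r\le\varepsilon$ for $v\in V$ and $r\le\delta$. If $C|t|\,\|V\|\le\delta^2$, then $G_0(tv)\le\varepsilon|t|+t^2\|V\|^2$ for $v\in V$. Thus $G_0$ has $\beta$-derivative zero at $0$, and $x^*-G_0$ is the required minorant.

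It remains to prove (iii)$\Rightarrow$(iv). Put $\psi:=-\varphi$ and $q:=-x^*$. We shall construct a $\beta$-smooth $H\ge\psi$ on $X$ with modulus $1$, $H(0)=0$ and $\nabla H(0)=q$. Then $g=-H$ proves both (iv) and the last assertion.

*Step 1: two convex majorants.* By (iii), $\psi\le q+G_0$ on some ball $\rho B$, where $G_0\ge0$ is continuous and convex, with value and $\beta$-derivative zero at $0$. Since $\psi\ge-\|\cdot\|$, we have $\|q\|\le1$. Put
$$G:=G_0+\max\{1,2/\rho\}\|\cdot\|^2 .$$
Then $\psi\le q+G$ on $X$. Define
$$f_1(x):=\inf_{y\in X}\big\{\langle q,y\rangle+G(y)+\|x-y\|\big\},\qquad f_2(x):=\tfrac12f_1(2x).$$
The function $f_1$ is the largest minorant of $q+G$ with modulus $1$, and $\psi$, $q$, $\|\cdot\|-1$ are such minorants. Hence $f_1$ and $f_2$ are convex, have modulus $1$, vanish at $0$, and satisfy
$$\max\{\psi,\ q,\ \|\cdot\|-1\}\le f_1\le f_2\le q+E,\qquad E(h):=\tfrac12G(2h).\tag{3.1}$$
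Considering the supporting affine function at each point, we see that $f_i=\sigma_{L_i}$, where
$$L_i:=\{(p,c)\in B^*\times[-1,0]\mid p+c\le f_i\}\in\mathcal L .$$

Let $Z:=\{f_1=f_2\}$, a closed set containing $0$. If $z\in Z$, the convex function $t\mapsto f_1(tz)$ is affine on $[0,2]$. By (3.1) its slope is $\langle q,z\rangle$. Therefore
$$0=f_1(z)-\langle q,z\rangle=\inf_y\big\{G(y)+\big(\|z-y\|-\langle q,z-y\rangle\big)\big\}.$$
Both terms are nonnegative and $G(y)\ge\|y\|^2$, so $\|z\|=\langle q,z\rangle$. Since $f_i(z+h)\le\|z\|+f_i(h)$, we conclude that
$$0\le f_i(z+h)-\langle q,z+h\rangle\le E(h)\qquad(z\in Z,\ h\in X,\ i=1,2).\tag{3.2}$$

*Step 2: room in the Lipschitz modulus.* Let $\nu(t):=\frac12+\frac1\pi\arctan t$ and
$$\Phi(a_1,a_2):=a_2-\int_{a_1}^{a_2}\nu(t)\,dt .$$
The partial derivatives of $\Phi$ are $\nu(a_1)$ and $1-\nu(a_2)$. They are positive, and their sum is less than $1$ when $a_1<a_2$. Put
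$$H_0:=\Phi(f_1,f_2),\qquad S:=\nu(f_2)-\nu(f_1).$$
Then $f_1\le H_0\le f_2$ and $0\le S<1$. The function $S$ has modulus $2$ and vanishes exactly on $Z$.

For $n\ge1$ let $t_n:=8^{-n}$ and $\eta_n:=t_n^2/100$. Theorem 2.3, applied to $f_i$ with $\eta=\eta_n$, gives functions $F_{in}$. Set
$$H_n:=\Phi(F_{1n},F_{2n}),\qquad S_n:=\nu(F_{2n})-\nu(F_{1n}).$$
These functions are $\beta$-smooth, and
$$H_0\le H_n\le H_0+2\eta_n,\qquad |S_n-S|\le\eta_n,\qquad\|\nabla S_n\|\le4 .\tag{3.3}$$
Moreover,
$$\nabla H_n=\nu(F_{1n})\nabla F_{1n}+\big(1-\nu(F_{2n})\big)\nabla F_{2n}.\tag{3.4}$$
The coefficients are positive with sum $1-S_n$, so
$$\|\nabla H_n\|\le(1+3\eta_n)(1-S+\eta_n)\le1-S+5\eta_n.\tag{3.5}$$

*Step 3: gluing.* Put $\chi_0:=0$ and $\chi_n:=\chi(S_n/t_n)$. Then $\chi_n=0$ where $S\le t_n/2$, and $\chi_n=1$ where $S\ge4t_n$. Since $t_n/2=4t_{n+1}$, the functions $\pi_n:=\chi_n-\chi_{n-1}$ form a locally finite $\beta$-smooth partition of unity on $X\setminus Z$. They satisfy $\|\nabla\pi_n\|\le8/t_n$. Define
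$$H:=\sum_{n\ge1}\pi_nH_n\ \text{ on }X\setminus Z,\qquad H:=H_0\ \text{ on }Z .$$
This function is $\beta$-smooth off $Z$.

At a point $x\notin Z$, both $\pi_n$ and $\nabla\pi_n$ vanish unless $t_n\le2S(x)$. The numbers $t_n$ satisfying this inequality sum to at most $3S(x)$, and the corresponding $\eta_n$ are at most $S(x)^2/25$. Hence (3.3) gives
$$\psi\le f_1\le H\le f_2+S^2\quad\text{on }X.\tag{3.6}$$
Since $\sum_n\nabla\pi_n=0$ off $Z$, we also have there
$$\Big\|\nabla H-\sum_n\pi_n\nabla H_n\Big\|=\Big\|\sum_n(H_n-H_0)\nabla\pi_n\Big\|\le\frac{16}{100}\cdot3S\le\frac S2 .\tag{3.7}$$
Together with (3.5), this yields $\|\nabla H\|\le1-S+S/5+S/2\le1$ off $Z$.

*Step 4: points of $Z$.* For $z\in Z$, (3.2) and (3.6) give
$$0\le H(z+h)-\langle q,z+h\rangle\le E(h)+4\|h\|^2 .$$
Thus $H$ is $\beta$-differentiable at $z$ with derivative $q$, and $H(0)=0$. Now $\|\nabla H\|\le1$ everywhere, so $H$ has modulus $1$.

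Finally we check the continuity of $\nabla H$ at $z$. For $v\in V\in\beta$ and $t>0$, (2.2) and (3.2) imply
$$t\,\langle\nabla F_{in}(x)-q,v\rangle\le E(tv)+2\|x-z\|+\eta_n\big(1+3t\|V\|\big).$$
Since $V$ is symmetric and $E(tv)=o(t)$ uniformly on $V$, it follows that $\nabla F_{in}(x)\to q$ in $X^*_\beta$ as $x\to z$ and $n\to\infty$. When $x\to z$ outside $Z$, we have $S(x)\to0$, and the indices $n$ with $\pi_n(x)\neq0$ tend to infinity. By (3.3), (3.4) and (3.7), $\nabla H(x)\to q$ in $X^*_\beta$. On $Z$ the derivative equals $q$. Hence $H$ is $\beta$-smooth on $X$. $\square$

**3.2. Remark.** Hypothesis $(H_\beta)$ is necessary for the theorem as a whole. The function $\varphi=-\|\cdot\|^2$ satisfies (iii) at $0$ with $x^*=0$. If a test function $g$ satisfies $g(0)=0$ and $g\le\varphi$ on $2\rho B$, then $\chi(3+2g/\rho^2)$, extended by zero, is a bump as in $(H_\beta)$. We do not know whether the single implication (i)$\Rightarrow$(iv) holds without $(H_\beta)$.

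**3.3. Remark.** The test function constructed above need not be concave. We make no claim about the variant of Definition 2.1 with concave test functions discussed in [3, Remark 3.4].

Next we record the consequences for the results of [3]. There $\partial_A$ denotes Ioffe's approximate subdifferential, $\operatorname{cl}^*$ the weak-star closure, and $\limsup$ the weak-star sequential upper limit.

**3.4. Corollary.** (i) *Under $(H_\beta)$, for every $\Omega\subset X$, $x\in\Omega$ and $\lambda>0$,*
$$N^\lambda_\beta(x;\Omega)=\lambda\,\partial_\beta\operatorname{dist}(x;\Omega).\tag{3.8}$$

(ii) *Suppose that the norm of $X$ is $\beta$-differentiable off the origin and that $\varphi_1$ has modulus $l>0$ around $\bar x$. Then*
$$\partial_A\varphi_1(\bar x)=\operatorname{cl}^*\limsup_{x\to\bar x}\partial^{\,l}_\beta\varphi_1(x).$$
*Suppose also that $\varphi_2$ is lower semicontinuous, finite at $\bar x$, and that $\varphi_1+\varphi_2$ has a local minimum at $\bar x$. Then for all $\varepsilon,\delta>0$ and $\lambda>l$ there are $x_i\in B_\delta(\bar x)$ with $|\varphi_i(x_i)-\varphi_i(\bar x)|\le\delta$, $i=1,2$, and*
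$$0\in\partial^{\,l}_\beta\varphi_1(x_1)+\partial^\lambda_\beta\varphi_2(x_2)+\varepsilon B^*.\tag{3.9}$$

**Proof.** A test function of rank $\lambda$ vanishing at $x$ is nonpositive on $\Omega$ near $x$ exactly when it minorizes $\lambda\operatorname{dist}(\cdot;\Omega)$ near $x$. Thus $N^\lambda_\beta(x;\Omega)=\lambda\,\partial^1_\beta\operatorname{dist}(x;\Omega)$, as observed in [2, 3], and Theorem 3.1 gives (3.8).

Theorems 4.3 and 3.1(iii) of [3] are the two assertions of (ii) with $\partial^\lambda_\beta\varphi_1$, $\lambda>l$, in place of $\partial^{\,l}_\beta\varphi_1$. By Theorem 3.1 above, these sets coincide near $\bar x$. $\square$

## 4. LOWER BOUNDS AND EXAMPLES

The proofs of Propositions 3.5 and 3.6 in [3] bound the rank of a subgradient by its norm. We first determine when this is possible. When it is not, the bound in Theorem 3.1 is optimal for every prescribed subgradient. The function used is of the type introduced by Borwein and Fabian [1] to separate Gâteaux from Fréchet differentiability.

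**4.1. Theorem.** *Assume $(H_\beta)$.*

(i) *If every null sequence in $X^*_\beta$ is norm null, then $x^*\in\partial^\lambda_\beta\varphi(x)$ whenever $x^*\in\partial_\beta\varphi(x)$ and $\lambda>\|x^*\|$.*

(ii) *Otherwise, for every $l>0$ and $x^*\in lB^*$ there is a concave function $\varphi$ with modulus $l$ such that*
$$\partial^\lambda_\beta\varphi(0)=\{x^*\}\ \text{ for }\lambda\ge l,\qquad\partial^\lambda_\beta\varphi(0)=\emptyset\ \text{ for }\lambda<l .$$

**Proof.** In case (i) the derivative of a test function is norm continuous, so the mean value theorem gives modulus $\lambda$ on a small ball.

In case (ii), take unit vectors $e_n^*\to0$ in $X^*_\beta$. Choose $a_n\in[0,2l]$ so that $p_n:=x^*+a_ne_n^*$ has norm $l$, and put
$$\varphi(x):=\inf_n\big\{\langle p_n,x\rangle+1/n\big\}.$$
This function is concave with modulus $l$, and $\varphi\le x^*$, $\varphi(0)=0$. Given $V\in\beta$ and $\varepsilon>0$, all but finitely many $p_n$ are within $\varepsilon$ of $x^*$ on $V$. The remaining terms are positive at $0$. Hence $\varphi(tv)\ge t\langle x^*,v\rangle-\varepsilon|t|$ for $v\in V$ and small $|t|$. So $\varphi$ is $\beta$-differentiable at $0$, and Theorem 3.1 gives the first equality.

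For every $r>0$ we have $\inf_{rB}\varphi=-lr$. Therefore no local minorant vanishing at $0$ has modulus less than $l$. $\square$

By the Josefson–Nissenzweig theorem [7, Chapter XII], the dual sphere of every infinite-dimensional space contains a weak-star null sequence. Thus, in infinite dimensions, the Gâteaux bornology always falls under (ii).

The next example shows that the second rank in (3.9) cannot be lowered to $l$.

**4.2. Example.** *On $\ell_2$, let $\varphi_1=\|\cdot\|$. There is a lower semicontinuous $\varphi_2$ with $\varphi_2(0)=0$ and $\varphi_1+\varphi_2\ge0$ that has no $\beta$-subgradient of rank $1$ in the open unit ball, for any bornology $\beta$.*

**Proof.** Let $(e_n)_{n\ge0}$ be an orthonormal basis, and put $v_n:=((-1)^ne_0+e_n)/\sqrt2$ for $n\ge2$. Define $\varphi_2(0):=0$,
$$\varphi_2(tv_n):=-t+\frac{1-t}{n}\qquad(1/n\le t\le1),$$
and $\varphi_2:=\infty$ elsewhere. Then $\varphi_2\ge-\|\cdot\|$. The segments accumulate only at $0$, so $\varphi_2$ is lower semicontinuous. At $tv_n$ with $1/n\le t<1$, it decreases in direction $v_n$ at the rate $1+1/n$, which excludes rank $1$.

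Suppose that $g$ is a test function of rank $1$ with $g(0)=0$ and $g\le\varphi_2$ on $\rho B$, where $\rho<1$. For large $n$ we have $g(\rho v_n)\le-\rho+1/n$, and hence $g(n^{-1/2}v_n)\le-n^{-1/2}+1/n$. The mean value theorem gives points $y_n\to0$ with
$$\langle\nabla g(y_n),v_n\rangle\le-1+n^{-1/2}.$$
Since $\|\nabla g(y_n)\|\le1$, we get $\|\nabla g(y_n)+v_n\|\to0$. But $\nabla g(y_n)$ converges weakly and $v_n$ does not. $\square$

Finally, we ask whether the infimum of the ranks of a normal is attained. By (3.8), this is a closedness question for the subdifferential of the distance function.

A family $\Gamma\subset\mathbb N^{\mathbb N}$ is *unbounded* if no single sequence eventually dominates each of its members. The least cardinality of such a family is the *bounding number* $\mathfrak b$, and $\aleph_1\le\mathfrak b\le2^{\aleph_0}$; see [8].

**4.3. Theorem.** *Let $\beta$ be the Gâteaux bornology.*

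(i) *Suppose that $X$ satisfies $(H_\beta)$ and has density less than $\mathfrak b$. Then $\partial_\beta\varphi(x)$ is norm closed for every locally Lipschitz $\varphi$, all the sets $N^\lambda_\beta(x;\Omega)$ are norm closed, and every nonzero normal has a least rank.*

(ii) *If $|I|\ge\mathfrak b$, then $c_0(I)$ with the supremum norm contains a closed set with a unit normal that has rank $\lambda$ if and only if $\lambda>2$.*

(iii) *If $|I|\ge\mathfrak b$, then $\ell_2(I)$ contains a closed set $\Omega\ni0$ such that the norm closure of $N^2_\beta(0;\Omega)$ is not contained in $N_\beta(0;\Omega)$. In particular, $\partial_\beta\operatorname{dist}(0;\Omega)$ is not norm closed.*

**Proof.** (i) We may assume that $x=0$ and that $\varphi$ has modulus $l$ on $X$. Let $x_m^*\in\partial_\beta\varphi(0)$ converge in norm to $x^*$. Theorem 3.1 gives $\beta$-smooth functions $g_m\le\varphi$ on $X$, all with modulus $l$, such that $g_m(0)=\varphi(0)$ and $\nabla g_m(0)=x_m^*$.

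Take a dense set $Q\subset X$ with $|Q|<\mathfrak b$. For $v\in Q$ choose integers $n_v(m)\geq1$ such that
$$|\langle\nabla g_m(y)-x^*_m,v\rangle|\le1/m\qquad\text{when }\|y\|\le1/n_v(m).$$
Some strictly increasing sequence $n(m)$ of positive integers eventually dominates each $n_v$. Define
$$|h|_r:=\sup_{\|y\|\le r}|\langle\nabla g_m(y)-x^*,h\rangle|\qquad\text{for }\ \frac1{n(m+1)}<r\le\frac1{n(m)} .$$
These seminorms are bounded by $2l\|\cdot\|$. As $r\downarrow0$ they tend to zero pointwise on $Q$, and hence on $X$. By the mean value theorem, condition (ii) of Theorem 3.1 holds. Thus $x^*\in\partial_\beta\varphi(0)$.

Closedness of $N^\lambda_\beta(x;\Omega)$ now follows from (3.8). If $\lambda_0$ is the infimum of the ranks of a normal $x^*\ne0$, then $\lambda_0\ge\|x^*\|>0$, and $x^*/\lambda\in\partial_\beta\operatorname{dist}(x;\Omega)$ for all $\lambda>\lambda_0$. Closedness and (3.8) show that $x^*$ has rank $\lambda_0$.

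(ii) and (iii). Both spaces have Fréchet-smooth renorms [6], so they satisfy $(H_\beta)$. Let $\Gamma$ be an unbounded family of cardinality $\mathfrak b$. Label distinct unit basis vectors as $e_0$, $e_1$, $e_\gamma$ and $e_{m,\gamma}$, where $m\ge1$ and $\gamma\in\Gamma$. Stars denote the corresponding coordinate functionals. Put $c_m:=m/(m+1)$ in case (ii) and $c_m:=0$ in case (iii). Let $\Omega$ be the closure of the set of points
$$z_{m,\gamma}:=2^{-m-\gamma(m)}\Big(e_1+\frac{e_0+e_\gamma+c_me_{m,\gamma}}{m}\Big).$$
Then $0\in\Omega$.

*Existence of normals.* Suppose that $x^*$ and $q_{m,\gamma}$ belong to $\lambda B^*$ and have two properties:

(a) $\langle q_{m,\gamma},z_{m,\gamma}\rangle<0$ for all $m,\gamma$;

(b) on each basis vector, all but finitely many $q_{m,\gamma}$ agree with $x^*$.

Then the function
$$\varphi(x):=\min\Big\{\langle x^*,x\rangle,\ \inf_{m,\gamma}\langle q_{m,\gamma},x-z_{m,\gamma}\rangle\Big\}$$
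is concave with modulus $\lambda$ and is nonpositive on $\Omega$. By (a) and (b), it agrees with $x^*$ near $0$ on each coordinate axis. So $x^*$ is its only supergradient at $0$, and it is Gâteaux differentiable there. Theorem 3.1 applied to $\varphi$ gives $x^*\in N^\lambda_\beta(0;\Omega)$.

In case (ii), let $\lambda=1+\mu$ with $\mu>1$, and take
$$x^*=e_0^*,\qquad q_{m,\gamma}=\begin{cases}e_0^*-\mu e^*_\gamma&\text{if }\mu c_m\le1,\\ e_0^*-\mu e^*_{m,\gamma}&\text{if }\mu c_m>1.\end{cases}$$
In case (iii), let $\lambda=2$ and $0<t\le1$, and take
$$x^*=e_0^*-te_1^*,\qquad q_{m,\gamma}=\begin{cases}x^*-e^*_\gamma&\text{if }m\le1/t,\\ x^*&\text{if }m>1/t.\end{cases}$$
Property (a) follows by substitution. Property (b) holds because, in each case, the first alternative occurs for only finitely many $m$. Thus $e_0^*$ has every rank $\lambda>2$ in case (ii), and it lies in the norm closure of $N^2_\beta(0;\Omega)$ in case (iii).

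*The lower bound.* Suppose that a test function $g$ exhibits $e_0^*$ as a normal at $0$, with rank $2$ in case (ii) and with any rank in case (iii). Put $\delta_m:=(1-c_m)/8$. By weak-star continuity of $\nabla g$, for each $m$ there is $n(m)$ with the following property. If $\gamma(m)\ge n(m)$, then the segment $[0,z_{m,\gamma}]$ lies in the neighborhood on which $g$ has the properties in Definition 2.1(ii), and on this segment
$$m\,|\langle\nabla g,e_1\rangle|+|\langle\nabla g,e_0\rangle-1|\le\delta_m .\tag{4.1}$$

For such $m$ and $\gamma$, the inequality $g(z_{m,\gamma})\le g(0)$ gives a point $y_{m,\gamma}$ of the segment at which $p:=\nabla g(y_{m,\gamma})$ satisfies $\langle p,z_{m,\gamma}\rangle\le0$. By (4.1),
$$|\langle p,e_\gamma\rangle|+c_m|\langle p,e_{m,\gamma}\rangle|\ge1-\delta_m.\tag{4.2}$$
In case (iii), this gives $|\langle p,e_\gamma\rangle|\ge7/8$. In case (ii), the bound $\|p\|_1\le2$ and (4.1) also give
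$$|\langle p,e_\gamma\rangle|+|\langle p,e_{m,\gamma}\rangle|\le1+\delta_m .$$
Subtracting $c_m$ times this inequality from (4.2), we get $(1-c_m)|\langle p,e_\gamma\rangle|\ge1-c_m-2\delta_m$. In both cases, therefore,
$$|\langle\nabla g(y_{m,\gamma}),e_\gamma\rangle|\ge3/4\qquad\text{whenever }\gamma(m)\ge n(m).$$

Since $\Gamma$ is unbounded, some $\gamma\in\Gamma$ satisfies $\gamma(m)\ge n(m)$ for infinitely many $m$. Along these $m$ we have $y_{m,\gamma}\to0$, so
$$\langle\nabla g(y_{m,\gamma}),e_\gamma\rangle\to\langle e_0^*,e_\gamma\rangle=0,$$
a contradiction. The last assertion of (iii) follows from (3.8). $\square$

**4.4. Remark.** The examples in Theorem 4.3 need no additional axioms, and $I=\mathbb R$ always suffices. The continuum hypothesis implies $\mathfrak b=\aleph_1$, whereas Martin's axiom with the negation of the continuum hypothesis implies $\mathfrak b>\aleph_1$; see [8]. Hence it is independent of ZFC whether every nonzero Gâteaux normal in $c_0(\omega_1)$ has a least rank. The same holds for norm closedness of the Gâteaux viscosity subdifferentials of all Lipschitz functions on $\ell_2(\omega_1)$.
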